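# Capacity Expansion under Stochastic Wardrop Equilibrium: exact convexity and the threshold of approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of arc capacities that minimizes the expected trip time at Wardrop equilibrium, when all demands are multiplied by a positive, bounded random factor with law $\mu$. If $\mu$ has a nonincreasing density on $(0,\infty)$, this bilevel problem is convex for every network and all continuous nondecreasing delay functions of the flow-to-capacity ratio. Its solutions are then the first-stage solutions of a monotone two-stage stochastic variational inequality, posed under a different law. No other $\mu$ guarantees convexity. For every fixed $\mu$, and for polynomial delays with nonnegative coefficients and a fixed finite set of exponents, we determine the threshold of polynomial-time approximability. It is the worst-case factor by which deleting arcs can lower the expected trip time: every larger ratio is achieved by a linear program, and every smaller one is NP-hard. The threshold is computed explicitly for uniform laws with one exponent, and for all $\mu$ in the limit of large exponents.

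**Keywords:** stochastic variational inequalities, capacity expansion, Wardrop equilibrium, bilevel programming, Braess's paradox, hardness of approximation.

**AMS Classification:** 90C33, 90C15, 90B20, 68Q17

## 1 Introduction

Capacity is installed before the traffic it will carry is known, and users choose their routes afterwards. Chen, Pong and Wets [6, Example 2.6] gave this situation a central place in their model of two-stage stochastic variational inequalities. They cautioned that a solution of such an inequality need not be a good design, and they turned to an expected residual formulation. Neither formulation comes with a guarantee on the travel times that the design produces.

The difficulty is that additional capacity can slow everybody down, as in Braess's paradox. Optimal expansion is therefore a nonconvex bilevel problem, NP-hard even for known demand [4, 8]. We show that uncertainty in the level of demand can make the problem easier, and we determine by how much.

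We consider the *stochastic capacity expansion problem* on a directed network with arc set $\mathcal A$:

$$
\min_{x\in D}\ J(x)=\mathbb E\big[\langle F(\boldsymbol\xi,x,u_{\boldsymbol\xi}),u_{\boldsymbol\xi}\rangle\big],
\qquad\text{where}\quad -F(\boldsymbol\xi,x,u_{\boldsymbol\xi})\in_{a.s.}N_{C_{\boldsymbol\omega}}(u_{\boldsymbol\xi}). \tag{1}
$$

Here $N$ denotes the normal cone, and the data are as follows.

- $D\subset\mathbb R_+^{\mathcal A}$ is a nonempty compact convex set of expansions.
- $\xi=(s,\omega)$. The *load factor* $s$ has law $\mu$ on a bounded interval $(0,\bar s]$. The variable $\omega$ is independent of $s$ and takes finitely many values.
- $C_\omega$ is the polytope of arc flows that carry the nominal origin-destination demands $h_{\omega,od}$ along acyclic routes. The actual demands are $sh_{\omega,od}$ and the actual flow is $su$.
- $F_a(\xi,x,u)=g_{\omega,a}\big(su_a/(c_{\omega,a}+x_a)\big)$, where $c_{\omega,a}>0$ and the *delay* $g_{\omega,a}:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing.

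Capacities act through the delays and impose no hard bounds on flows. At equilibrium, $\langle F,u\rangle$ is the sum of the origin-destination travel times weighted by the nominal demands. Expected total travel time is also covered, see Example 2.4.

**1.1 Definition** (Expected Braess ratio). *A family $\mathcal L$ of delays is* admissible *if it contains the nonnegative constants and an unbounded function, and is closed under multiplication by positive numbers.*

*For a network $\mathcal N$ with given demands and capacities, write $J(\mathcal N)$ for the objective of (1) with $x=0$ and $\omega$ constant. Then $\beta(\mathcal L,\mu)$ is the least constant such that*
$$J(\mathcal N)\le\beta(\mathcal L,\mu)\,J(\mathcal N')$$
*whenever $\mathcal N$ has delays in $\mathcal L$ and $\mathcal N'$ is obtained by deleting arcs without disconnecting an od-pair. It is $\infty$ if there is no such constant.*

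For a nonempty finite set $I$ of positive integers, let $\mathcal P_I$ consist of the polynomials $\eta+\sum_{p\in I}\tau_pz^p$ with nonnegative coefficients, and let $\mathcal P_p=\mathcal P_{\{p\}}$. These admissible families include the Bureau of Public Roads functions used in the experiments of [6].

We prove three results.

1. If $\mu$ has a nonincreasing density on $(0,\infty)$, then $J$ is convex and (1) is equivalent to a monotone two-stage stochastic variational inequality. For every other $\mu$, and every admissible family, $J$ is nonconvex on some instance.
2. For every fixed $\mu$ and $I$, the threshold of polynomial-time approximability of (1) over $\mathcal P_I$ is exactly $\beta(\mathcal P_I,\mu)$, unless P = NP. Here the data are rational, $D$ is a polytope, and the number of od-pairs is unrestricted.
3. For every admissible $\mathcal L$ and finitely supported $\mu$, $\beta(\mathcal L,\mu)$ is the best factor within which $J$ can always be approximated by a convex function. For the family of all delays this holds for every $\mu$, and $\beta$ has a closed form.

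In §2 we describe these results for several laws and relate them to earlier work. The change of law that leads to a variational inequality is developed in §3. In §4 we evaluate $\beta$ and construct convex programs that attain it. The algorithm and the matching hardness theorem are in §5.

## 2 Laws of the load factor: Examples

Let $S(t)=\mu((t,\infty))$ for $t\ge0$. This is the *load-duration curve*, the probability that the load exceeds $t$. Let $\check S$ be its greatest convex minorant on $[0,\infty)$, and set
$$\alpha(\mu)=\inf\{\alpha\ge1\mid S\le\alpha\check S\}\in[1,\infty].$$

The function $\check S$ is nonnegative and vanishes on $[\bar s,\infty)$. Also $\check S(0+)=\check S(0)=1$, since for each $\varepsilon\in(0,1)$ the convex function $(1-\varepsilon)(1-t/t_0)_+$ lies below $S$ when $t_0$ is small. Consequently
$$Q(dz)=z\,\check S''(dz)\ \text{ is a probability measure on }(0,\bar s],\qquad \check S(t)=\int(1-t/z)_+\,Q(dz). \tag{2}$$
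This is Khinchine's representation of a nonincreasing density as a mixture of uniform ones. Note that $\alpha(\mu)=1$ if and only if $S$ is convex, that is, if and only if $\mu$ has a nonincreasing density on $(0,\infty)$.

Theorem 3.2 will show that a two-stage stochastic variational inequality with load law $Q$ solves (1) within the factor $\alpha(\mu)$.

**2.1 Example** Known demand. *If $\mu$ is a point mass, then $\alpha(\mu)=\infty$.*

**Detail.** This is the continuous network design problem, whose worst-case analysis goes back to Marcotte [13]. For constrained expansions, Bhaskar, Ligett and Schulman [4] and Gairing, Harks and Klimm [8] drop the equilibrium condition and obtain an approximation ratio equal to the price of anarchy. For $\mathcal P_p$ that ratio is $[1-p(p+1)^{-(p+1)/p}]^{-1}$ [19]. Both papers prove that the value $4/3$ for $p=1$ cannot be improved.

Their upper bound applies scenario by scenario to (1). To our knowledge it is the best previous guarantee for general networks. For models and numerical methods with random demand, see [12, 16]. □

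**2.2 Example** Nonincreasing densities. *If $\mu$ is uniform on $(0,\bar s]$, then $\alpha(\mu)=1$ and $Q$ is the point mass at $\bar s$. Truncated exponential and half-normal laws also have $\alpha(\mu)=1$.*

**Detail.** In the uniform case, (1) is solved by minimizing the Beckmann potential [2] at peak load, jointly over flows and capacities. Using this potential as a design objective is an old heuristic [13, 17]. Here it is exact.

The closest observation we know is due to Verbree and Cherukuri [21]. For one od-pair and affine delays, they compare a network with its subnetworks over a range of demands, and show that routes which are harmful at one demand are beneficial at a lower one. Nonincreasing densities play an analogous role in Hildenbrand's law of demand [11]. □

**2.3 Example** Loads spread around a typical value. *The uniform law on $[r,1]$ has $\alpha(\mu)=1/(1-r)$. The symmetric triangular law on $[0,2]$ has $\alpha(\mu)\approx1.282$.*

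**Detail.** In the first case $\check S(t)=(1-t)_+$. In the second, put $y=2-\sqrt2$. Then $\check S(t)=1-yt$ on $[0,\sqrt2]$ and $\check S=S$ afterwards. Maximizing $S/\check S$ gives $(1-\sqrt{1-2y^2})/y^2$. These ratios hold for all delays.

For a given exponent one can do better. Proposition 4.4 yields the following values.

| Exponent $p$ | 1 | 3 | 4 | $p\to\infty$ |
|---|---|---|---|---|
| Price of anarchy | 1.333 | 1.896 | 2.151 | $\infty$ |
| Exact threshold, $\mu$ uniform on $[1/2,1]$ | 1.232 | 1.508 | 1.593 | 2 |

□

**2.4 Example** Total travel time. *Minimizing $\mathbb E[s\langle F,u\rangle]$ is problem (1) with $\mu$ replaced by the law proportional to $s\,\mu(ds)$.*

**Detail.** If $\log s$ is uniform on $[0,\log R]$, the new law is uniform on $[1,R]$, and its ratio $\alpha$ is $R/(R-1)$. The new law never has a nonincreasing density, because $1/s$ is integrable under it. For this objective our results therefore give sharp approximation ratios, but not exact convexity. □

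## 3 A change-of-law formulation

We first collect the facts needed about a single equilibrium model. They are essentially classical; see [2], and [7] for (iii). It will be useful to allow any polytope $C\subset\mathbb R_+^{\mathcal A}$ as the flow set. For $s\ge0$ and capacities $\gamma>0$, put
$$b(s,\gamma,u)=\sum_a\int_0^{u_a}g_a(sz/\gamma_a)\,dz,\qquad \varphi(s,\gamma)=\min_{u\in C}b(s,\gamma,u),\qquad F=\nabla_ub .$$
A delay has *degree at most $p$* if $g(rz)\le r^pg(z)$ for all $r\ge1$ and $z\ge0$.

**3.1 Lemma**

*(i) The equilibria are the minimizers of $b(s,\gamma,\cdot)$ on $C$. They all have the same cost $\lambda=\langle F,u\rangle=\min_{v\in C}\langle F,v\rangle$. This cost is jointly continuous in $s$, $\gamma$, a finite list of points generating $C$, and any parameters in which the delays are jointly continuous.*

*(ii) The function $b$ is convex and continuously differentiable in $(\gamma,u)$, and $\varphi$ is convex in $\gamma$.*

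*(iii) For fixed $\gamma$, the cost $\lambda$ is nondecreasing in $s$ and $s\varphi(s)=\int_0^s\lambda(t)\,dt$.*

*(iv) If all delays have degree at most $p$, then $\lambda(s)/s^p$ is nonincreasing.*

**Proof.** (i) The equilibrium condition is the optimality condition for the convex function $b(s,\gamma,\cdot)$. For two equilibria $u,u'$ it gives
$$\sum_a(F_a(u)-F_a(u'))(u_a-u'_a)\le0.$$
Every term is nonnegative, so $F(u)=F(u')$ and the costs agree.

Write flows as convex combinations of the generating points. When the data converge, every cluster point of equilibrium weights defines an equilibrium for the limiting data. Uniqueness of the cost gives continuity.

(ii) Each summand is the perspective $\gamma_a\Gamma_a(u_a/\gamma_a)$ of the convex $C^1$ function $\Gamma_a(v)=\int_0^vg_a(sz)\,dz$. Partial minimization preserves convexity.

(iii) The function
$$\Phi(s)=s\varphi(s)=\min_{v\in sC}\sum_a\int_0^{v_a}g_a(z/\gamma_a)\,dz$$
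is convex, since $\{(s,v)\mid s\ge0,\ v\in sC\}$ is convex. If $u$ is an equilibrium at $s>0$, then
$$\Phi(t)\le\Phi(s)+\sum_a\int_{su_a}^{tu_a}g_a(z/\gamma_a)\,dz\qquad(t\ge0). \tag{3}$$
The right side agrees with $\Phi$ at $t=s$ and has derivative $\lambda(s)$ there. Hence $\Phi'(s)=\lambda(s)$. Finally, $\Phi(0+)=0$.

(iv) For $t$ on either side of $s$, (3) and the degree bound give
$$\Phi(t)-\Phi(s)\le\frac{\lambda(s)}{s^p}\cdot\frac{t^{p+1}-s^{p+1}}{p+1}.$$
Add this to the same inequality with $s$ and $t$ exchanged. □

Return to (1). Let $\lambda(s,x)$ and $\varphi(s,x)$ denote the expectations over $\omega$ of the preceding quantities, with $\gamma=c_\omega+x$. Thus $J(x)=\int\lambda(s,x)\,\mu(ds)$. Define
$$\check J(x)=\int\varphi(s,x)\,Q(ds),\qquad
G_a(\xi,x,u)=\frac1{\gamma_a}\Big(\int_0^{u_a}g_{\omega,a}(sz/\gamma_a)\,dz-u_aF_a(\xi,x,u)\Big).$$
We write $\mathbb E_Q$ for the expectation when $s$ has law $Q$.

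**3.2 Theorem** *(Change of law) The function $\check J$ is convex, and $\check J\le J$. If $\alpha(\mu)<\infty$, then $J\le\alpha(\mu)\check J$. A point $x$ minimizes $\check J$ on $D$ if and only if, for some measurable $u$,*
$$
-\mathbb E_Q[G(\boldsymbol\xi,x,u_{\boldsymbol\xi})]\in N_D(x),\qquad
-F(\boldsymbol\xi,x,u_{\boldsymbol\xi})\in N_{C_{\boldsymbol\omega}}(u_{\boldsymbol\xi})\quad Q\text{-a.s.} \tag{4}
$$
*The map $(G,F)$ is monotone in $(x,u)$. In particular, if $\mu$ has a nonincreasing density on $(0,\infty)$, then $J=\check J$ is convex and the first-stage solutions of (4) are exactly the solutions of (1).*

**Proof.** Convexity follows from Lemma 3.1(ii). Fix $x$. Since $\lambda$ is continuous and nondecreasing, Fubini's theorem and Lemma 3.1(iii) give
$$J=\lambda(0)+\int S(t)\,d\lambda(t),\qquad \varphi(z)=\lambda(0)+\int(1-t/z)_+\,d\lambda(t).$$
Integrating the second identity against $Q$ and using (2), we obtain
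$$\check J=\lambda(0)+\int\check S(t)\,d\lambda(t). \tag{5}$$
The two comparisons follow from $\check S\le S\le\alpha(\mu)\check S$ and $\lambda(0)\ge0$.

Next, $\check J(x)$ is the minimum of $\mathbb E_Q[b(s,c_\omega+x,u_\xi)]$ over measurable selections $u_\xi\in C_\omega$. The minimum is attained, for example by the equilibrium of least norm. Hence $x$ minimizes $\check J$ exactly when some pair $(x,u)$ minimizes this convex functional.

The gradient of the integrand is $(G,F)$. It is monotone by convexity and bounded on the feasible set, so we may differentiate under the expectation. The first-order conditions, taken separately in $x$ and $u$, are (4). □

The law $\mu$ need not be known. Given independent samples $s^1,\dots,s^\nu$, apply (2) to their empirical law; this is Grenander's estimator [9]. The resulting measure $Q^\nu$ is supported on the samples, so minimizing the corresponding function $\check J^\nu$ is a finite-dimensional convex program.

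**3.3 Corollary** *(Sample approximation) Suppose $\alpha(\mu)<\infty$. Let $x^\nu$ minimize $\check J^\nu$ on $D$, and let $\Lambda=\max_{x\in D}\lambda(\bar s,x)$. With probability at least $1-\delta$,*
$$J(x^\nu)\le\alpha(\mu)\Big(\min_DJ+\Lambda\sqrt{2\log(2/\delta)/\nu}\Big).$$

**Proof.** Let $S^\nu$ be the empirical load-duration curve and $e=\sup|S^\nu-S|$. The Dvoretzky–Kiefer–Wolfowitz inequality, in the form of [14], gives $e\le\sqrt{\log(2/\delta)/(2\nu)}$ with probability at least $1-\delta$.

The function $\check S-e$ is a convex minorant of $S^\nu$, and $\check S^\nu-e$ is one of $S$. So $|\check S^\nu-\check S|\le e$, and (5) yields $|\check J^\nu-\check J|\le\Lambda e$. Therefore $\check J(x^\nu)\le\min_D\check J+2\Lambda e$, and Theorem 3.2 applies. □

**3.4 Remark** *The comparisons in Theorem 3.2 hold separately for each $x$ and $\omega$. They persist when a nonnegative construction cost is added, and when $D$ is replaced by a discrete set of projects. If $s$ depends on $\omega$, one applies (2) to each conditional law and takes the largest of the ratios $\alpha$.*

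## 4 The Braess ratio and convex reformulations

Although $\beta$ is defined through networks, it controls arbitrary pairs of nested polytopes. Fix delays $g_1,\dots,g_R$ and unit capacities. For a finite set $\mathcal X\subset\mathbb R_+^R$, let $J(\mathcal X)=\int\lambda\,d\mu$ be the expected cost for the flow set $\operatorname{conv}\mathcal X$.

**4.1 Lemma** *Let $\mathcal L$ be admissible with $\beta=\beta(\mathcal L,\mu)<\infty$, and let $g_1,\dots,g_R\in\mathcal L$. If $\emptyset\ne\mathcal Y\subset\mathcal X$, then $J(\mathcal X)\le\beta J(\mathcal Y)$.*

**Proof.** By Lemma 3.1(i), we may assume that all coordinates are multiples of $1/q$ and at most $L/q$, for positive integers $q,L$.

*From points to sets of resources.* For each $r$, take $L$ resources with capacity $q/L$ and delay $g_r/q$. Number all the resources $e=1,\dots,n$. Replace each $Z\in\mathcal X$ by all sets that contain exactly $qZ_r$ resources of type $r$ for every $r$. Number these sets $\sigma=1,\dots,m$.

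Given a convex combination $u$ of $\mathcal X$, spread the weight of each point evenly over its sets. Each resource of type $r$ then carries $qu_r/L$ and has delay $g_r(su_r)/q$. A set arising from $Z$ has total delay $\langle F(u),Z\rangle$. Equilibria are thus carried to equilibria with the same cost.

*From sets to routes.* To exclude unintended routes we use strict convexity, as in the constructions of Behrend [3] and Hesse [10]. Let $H=(\mathbb Z/M\mathbb Z)^2$ with $M>nm^2$, and put $v_\sigma=(\sigma,\sigma^2)$.

For each $e$ and $z\in H$ create two arcs $(e,z,1)$ and $(e,z,0)$, each with its own endpoints. The first is a copy of resource $e$, and the second has zero delay. For each $z\in H$ create an od-pair $(o_z,d_z)$ with unit demand. For each $z$ and $\sigma$, add zero-delay connectors labelled $\sigma$ along
$$o_z\to(1,z+v_\sigma,\chi_1)\to(2,z+2v_\sigma,\chi_2)\to\cdots\to(n,z+nv_\sigma,\chi_n)\to d_z, \tag{6}$$
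where $\chi_e$ indicates whether $e$ belongs to set $\sigma$.

Consider any route from $o_z$ to $d_z$. Let its connectors have labels $\sigma_1,\dots,\sigma_n,\sigma$. Its position in the last layer shows that $\sum_ev_{\sigma_e}=nv_\sigma$ in $H$, and hence in $\mathbb Z^2$ by the choice of $M$. This gives $\sum_e(\sigma_e-\sigma)^2=0$. So the routes (6) are the only ones.

For each set $\sigma$ containing $e$, a given copy of $e$ lies on exactly one route labelled $\sigma$. If every od-pair uses the weights of an equilibrium from the first step, we therefore obtain a Wardrop equilibrium. The network $\mathcal N$ satisfies $J(\mathcal N)=|H|J(\mathcal X)$. Deleting the connectors whose labels do not arise from $\mathcal Y$ leaves a network with $J(\mathcal N')=|H|J(\mathcal Y)$. □

**4.2 Theorem** *(Values of the Braess ratio) Let $\mathcal L$ be admissible. Then*

*(i) $\beta(\mathcal L,\mu)\le\alpha(\mu)$;*

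*(ii) $\beta(\mathcal L,\mu)=1$ if and only if $\mu$ has a nonincreasing density on $(0,\infty)$;*

*(iii) $\beta(\mathcal P_p,\mu)\to\alpha(\mu)$ as $p\to\infty$. In particular, the family of all delays has ratio $\alpha(\mu)$.*

**Proof.** Deleting arcs cannot decrease $\varphi$. When $\alpha=\alpha(\mu)$ is finite, Theorem 3.2 therefore gives
$$J(\mathcal N)\le\alpha\check J(\mathcal N)\le\alpha\check J(\mathcal N')\le\alpha J(\mathcal N').$$
This proves (i) and the sufficiency in (ii). The remaining claims follow from one construction.

Take $0<t_1<t<t_2$ with $t=(1-w)t_1+wt_2$. Take $g\in\mathcal L$ and $0<z_0<z_1$ with $\theta_0=g(z_0)<\theta_1=g(z_1)$. Scale $g$ so that $z_0(\theta_1-\theta_0)=t$, and put
$$e=\frac{z_0\theta_0}{t_1}=\frac t{t_1}\cdot\frac{\theta_0}{\theta_1-\theta_0}.$$

Use two coordinates, with delays $1$ and $g$. When the second has delay $\theta$, a point $Z$ costs $Z_1+Z_2\theta$. We may thus specify points by affine functions of $\theta$:
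$$
\begin{aligned}
\ell_0(\theta)&=e+\frac{z_0}{t}(\theta-\theta_0),&\qquad \ell_1(\theta)&=e+\frac{z_0}{t_1}(\theta-\theta_0),\\
\ell_2(\theta)&=e+1+\frac{z_0}{t_2}(\theta-\theta_1),& \ell_3(\theta)&=e+1.
\end{aligned}
$$
All coefficients are nonnegative. Let $\mathcal X$ consist of these four points, and let $\mathcal Y$ omit $\ell_0$. Their equilibrium costs have three properties.

- For $s\le t_1$, putting all weight on $\ell_1$ gives $\theta\le\theta_0$, where $\ell_1$ is the lowest line. So $\lambda_{\mathcal X}(s)=\lambda_{\mathcal Y}(s)\le e$, with equality at $s=t_1$.
- At $s=tz_1/z_0$, putting all weight on $\ell_0$ gives $\theta=\theta_1$. This is an equilibrium for $\mathcal X$, with cost $e+1$.
- We always have $\lambda_{\mathcal Y}\le e+1$, and for $s\le t_2$ we have $\lambda_{\mathcal Y}(s)\le e+1-w$. Indeed, $\ell_1$ and $\ell_2$ meet at some $\theta_*>\theta_0$, with value $e+1-w$. A larger cost would force $\theta>\theta_*$, so $\ell_1$ would be unused. But then $\theta\le g(sz_0/t_2)\le\theta_0$.

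Since $\lambda_{\mathcal X}$ is nondecreasing, the number $e'=\int_{(0,t_1]}\lambda_{\mathcal X}\,d\mu+eS(t_1)\in[0,e]$ satisfies
$$J(\mathcal X)\ge e'+S(tz_1/z_0),\qquad J(\mathcal Y)\le e'+(1-w)S(t_1)+wS(t_2). \tag{7}$$

Suppose $S$ is not convex. Choose the points so that $S(t)>(1-w)S(t_1)+wS(t_2)$; right continuity permits $t_1>0$. A nonconstant $g$ admits $z_0,z_1$ as above with $z_1/z_0$ arbitrarily close to $1$. By right continuity again, (7) then gives $J(\mathcal X)>J(\mathcal Y)$. Lemma 4.1 yields $\beta(\mathcal L,\mu)>1$, which proves (ii).

For (iii), let $g$ be a multiple of $z^p$ and fix $z_1/z_0>1$. Then $e\to0$ as $p\to\infty$. Suppose $\beta_*=\liminf_p\beta(\mathcal P_p,\mu)$ is finite. Apply Lemma 4.1 to (7), pass to the limit in $p$, and then let $z_1/z_0\downarrow1$. We obtain
$$S(t)\le\beta_*\big[(1-w)S(t_1)+wS(t_2)\big].$$
This extends to $t_1=0$ by right continuity. Since $\check S(t)$ is the infimum of $S(t)$ and these chord values, $S\le\beta_*\check S$. Hence $\alpha(\mu)\le\beta_*$, which is trivially true also when $\beta_*=\infty$. Together with (i), this proves (iii). □

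We now show that a bound on Braess's paradox always yields a convex program with the same ratio. The proof dualizes the search for a worst-case network. Such duality is an established tool for bounding the price of anarchy [5, 15]. Here it couples the equilibria at different loads, and the dual solution supplies the objective of the program.

Let $\mu$ have masses $\mu_i>0$ at $s_1<\dots<s_k$. For a delay $g$ and $X,Y\in\mathbb R_+^k$, define
$$T(g,X)=\sum_i\mu_ig(s_iX_i)X_i,\qquad \Delta(g,X,Y)_{ij}=g(s_iX_i)(Y_j-X_i).$$

**4.3 Theorem** *(Convex reformulation) Let $\mathcal L$ be admissible, let $\mu$ have finite support, and suppose $\beta=\beta(\mathcal L,\mu)<\infty$. There are convex, coordinatewise nondecreasing functions $\Psi_g:\mathbb R^k_+\to\mathbb R$, $g\in\mathcal L$, with the following property. For every instance of (1) with delays in $\mathcal L$, the function*
$$V(x)=\mathbb E\Big[\min_{y^1,\dots,y^k\in C_\omega}\ \sum_a\gamma_a\Psi_{g_{\omega,a}}\Big(\frac{y^1_a}{\gamma_a},\dots,\frac{y^k_a}{\gamma_a}\Big)\Big],\qquad\gamma=c_\omega+x, \tag{8}$$
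*is convex and satisfies $J\le V\le\beta J$.*

**Proof.** *Step 1: a conic problem.* Call a finite list $(g_r,X_r,Y_r)$ in $\mathcal L\times\mathbb R^k_+\times\mathbb R^k_+$ *feasible* if the three matrices
$$\sum_r\Delta(g_r,X_r,X_r),\qquad\sum_r\Delta(g_r,X_r,Y_r),\qquad\sum_r\Delta(g_r,Y_r,Y_r) \tag{9}$$
have nonnegative entries. The diagonals of the first and third vanish identically, and we disregard them.

Put $X^i=(X_{r,i})_r$ and $Y^i=(Y_{r,i})_r$. Let $\mathcal Y=\{Y^1,\dots,Y^k\}$ and $\mathcal X=\mathcal Y\cup\{X^1,\dots,X^k\}$. Feasibility says that, at load $s_i$, $X^i$ is an equilibrium for $\operatorname{conv}\mathcal X$ and $Y^i$ is one for $\operatorname{conv}\mathcal Y$. By Lemma 4.1, every feasible list satisfies
$$\sum_r\big(T(g_r,X_r)-\beta T(g_r,Y_r)\big)\le0. \tag{10}$$

*Step 2: strict feasibility.* Take a nonconstant $g\in\mathcal L$. There is an interval in $(0,\infty)$ on which $g$ is nonconstant and whose endpoints have ratio less than every $s_{i+1}/s_i$. In it choose $z_1<\dots<z_k$ so that $\theta_i=g(z_i)$ is strictly increasing. Then $d_i=z_i/s_i$ is strictly decreasing. Set
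$$f_1=0,\qquad f_{j+1}=f_j+(d_j-d_{j+1})(\theta_j+\theta_{j+1})/2 .$$
The increment of $f_j+d_j\theta_i$ from $j$ to $j+1$ is negative for $j<i$ and positive for $j\ge i$. Its unique minimum is therefore at $j=i$. It follows that the list $(g,d,d)$, $(1,f,f+\mathbf 1)$ makes every retained entry of (9) positive.

*Step 3: multipliers.* Associate with each list the vector formed by the left side of (10) and the retained entries of (9). These vectors form a convex cone, since lists can be concatenated and delays can be scaled. By Step 1, the cone misses the open positive orthant.

Hence some nonzero linear functional with nonnegative coefficients is nonpositive on the cone. By Step 2 its first coefficient is positive. After normalization, we have nonnegative matrices $A^1,A^2,A^3$ such that, for all $g,X,Y$,
$$T(g,X)+\langle A^1,\Delta(g,X,X)\rangle+\langle A^2,\Delta(g,X,Y)\rangle\ \le\ P_g(Y), \tag{11}$$
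where $P_g(Y)=\beta T(g,Y)-\langle A^3,\Delta(g,Y,Y)\rangle$.

The left side of (11) is affine and nondecreasing in $Y$. Define $\Psi_g(Y)$ as its supremum over $X$. Then $\Psi_g$ is finite, convex, lower semicontinuous and nondecreasing, and $\Psi_g\le P_g$.

*Step 4: comparison with $J$.* The summands in (8) are perspectives of convex functions, so $V$ is convex. It suffices to compare $V$ and $J$ for fixed $x$ and $\omega$.

Let $u^i$ be an equilibrium at load $s_i$, and let $y^1,\dots,y^k\in C_\omega$. Put $X_a=(u^i_a/\gamma_a)_i$ and $Y_a=(y^i_a/\gamma_a)_i$. Then
$$\sum_a\gamma_aT(g_a,X_a)=J,\qquad \sum_a\gamma_a\Delta(g_a,X_a,Y_a)_{ij}=\langle F(s_i,\omega,x,u^i),y^j-u^i\rangle\ge0. \tag{12}$$
The inequality holds in particular for $y^j=u^j$. Using $X_a$ in the supremum that defines $\Psi_{g_a}(Y_a)$ gives $V\ge J$. Choosing $y^j=u^j$ in (8) gives
$$V\le\sum_a\gamma_aP_{g_a}(X_a)\le\beta J. \tag{13}$$
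This completes the proof. □

For uniform laws and one exponent, the optimal ratio is attained by designing for a single load.

**4.4 Proposition** *Let $\mu$ be uniform on $[r,1]$, $0<r<1$, and let $s_*^p=(1-r^{p+1})/(1-r)$. Then*
$$\beta(\mathcal P_p,\mu)=\max_{r\le q\le1}\ \frac{s_*}{1-r}\cdot\frac{(p+1)q^p-pq^{p+1}-r^{p+1}}{(p+1)s_*q^p-pq^{p+1}}, \tag{14}$$
*and every instance over $\mathcal P_p$ satisfies $\varphi(s_*,x)\le J(x)\le\beta(\mathcal P_p,\mu)\,\varphi(s_*,x)$.*

**Proof.** Fix $x$. As an average of minima of affine functions of $s^p$, $\varphi$ is concave in $s^p$. Since $1=r\cdot r^p+(1-r)s_*^p$, Lemma 3.1(iii) gives
$$J=\frac{\varphi(1)-r\varphi(r)}{1-r}\ge\varphi(s_*). \tag{15}$$

On $[r,1]$ we have $\lambda(r)\le\lambda(s)\le\lambda(r)(s/r)^p$. We can therefore choose $q\in[r,1]$ so that $\tilde\lambda(s)=\lambda(r)\min\{s,q\}^p/r^p$ has the same integral as $\lambda$ on $[r,1]$.

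Necessarily $\tilde\lambda(1)\le\lambda(1)$. Otherwise $\tilde\lambda\ge\lambda$ on $[r,1]$, strictly near $1$. Thus $\tilde\lambda\le\lambda$ on $[1,s_*]$, and also on $[0,r]$ by Lemma 3.1(iv). Replacing $\lambda$ by $\tilde\lambda$ preserves $J$ and does not increase $\varphi(s_*)$. For $\tilde\lambda$, the ratio of these two quantities is the expression in (14). This proves the upper comparison with the maximum in (14) as constant. As in Theorem 4.2(i), that maximum is then an upper bound for $\beta$.

Conversely, fix $q$, take the delays $z^p$ and the constant $q^p$, and put $y=(q/s_*,1-q/s_*)$. The set $\mathcal X=\{(1,0),(0,1),y\}$ has cost $\min\{s,q\}^p$, and $y$ is its equilibrium at $s_*$. For $\mathcal Y=\{y\}$, equality holds in (15). So $J(\mathcal Y)=\varphi_{\mathcal Y}(s_*)=\varphi_{\mathcal X}(s_*)$, and Lemma 4.1 gives the lower bound. □

## 5 Complexity analysis

In this section $\mu$ and $\mathcal L$ are fixed. The input consists of the network, the scenarios $\omega$ and a polytope $D$, with rational numerical data.

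### 5.1 A linear programming procedure

**5.1 Theorem** *(Approximation) Let $\mathcal L$ be admissible, with all members of degree at most $p$. Consider instances whose delays take rational values at rational points and can be evaluated there in polynomial time. For every fixed $\varepsilon>0$, a linear program of polynomial size yields $x\in D$ with*
$$J(x)\le\big(\beta(\mathcal L,\mu)+\varepsilon\big)\min_DJ .$$

**Proof.** Lemma 3.1 gives $\varphi\le\lambda\le(p+1)\varphi$, so $\beta\le p+1$ is finite.

*Reduction to a finite law.* Round $s$ up to the grid $\{s_0(1+\delta_0)^j\mid j\ge0\}$, with $s_0,\delta_0$ small and rational. By Lemma 3.1(iii) and (iv), the new objective $J'$ satisfies
$$J\le J'\le\Big((1+\delta_0)^p+\frac{1-S(s_0)}{S(s_0)}\Big)J \tag{16}$$
on every instance. The factor can be made arbitrarily close to $1$, and $\beta$ grows by at most this factor. We may thus assume that $\mu$ has finite rational support $s_1<\dots<s_k$, and use Theorem 4.3.

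*Rounding.* We can write $P_g(Y)=\sum_{i,j}m_{ij}\,g(s_iY_i)Y_j$, with constants $m_{ii}\ge0$ and $m_{ij}\le0$ for $i\ne j$. Considering the cases $Y_j\le Y_i$ and $Y_j>Y_i$ shows that
$$g(s_iY_i)Y_j\le\frac{(s_k/s_1)^p}{\min_l\mu_l}\,T(g,Y). \tag{17}$$

Let $\delta,\zeta\in(0,1)$ be rational. Increase each $m_{ij}$ by at most $\delta$ to a rational number, keeping the off-diagonal ones nonpositive. This defines $\tilde P_g\ge P_g$.

Let $Y'$ be obtained by rounding each coordinate of $Y$ up to the grid $\{\zeta(1+\delta)^j\mid j\ge0\}$. The off-diagonal terms of $\tilde P_g$ do not increase under this rounding. For the diagonal terms,
$$g(s_iY_i')Y_i'\le(1+\delta)^{p+1}g(s_iY_i)Y_i+\zeta g(s_k).$$
With (17), this gives a constant $K$, independent of $g,Y,\delta,\zeta$, such that
$$\tilde P_g(Y')\le P_g(Y)+K\delta\,T(g,Y)+K\zeta g(s_k). \tag{18}$$

*The program.* Truncate the grid at its first point above the largest total demand divided by the smallest capacity. Let $\mathcal G$ be the $k$-fold product of the truncated grid. With variables $x\in D$, $y^i_\omega\in C_\omega$ and $z_{\omega,a,Y}\ge0$, solve
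$$
\begin{array}{ll}
\min&\mathbb E\Big[\sum_a\sum_{Y\in\mathcal G}z_{\omega,a,Y}\,\tilde P_{g_{\omega,a}}(Y)\Big]\\[4pt]
\text{subject to}&\sum_Yz_{\omega,a,Y}=c_{\omega,a}+x_a,\qquad\sum_Yz_{\omega,a,Y}Y_i\ge y^i_{\omega,a}\quad\forall\,\omega,a,i.
\end{array} \tag{19}
$$
The constraints $y^i_\omega\in C_\omega$ may be written with flow conservation equations, because removing cycles preserves feasibility.

Since $\tilde P_g\ge\Psi_g$ and $\Psi_g$ is convex and nondecreasing, every feasible point has value at least $V(x)\ge J(x)$.

Conversely, take an optimal $x^*$ for (1) and the vectors $X_a$ in (12). Put all of $c_{\omega,a}+x_a^*$ on the rounded vector $X_a'$. By (13) and (18), the value of (19) is at most
$$(\beta+K\delta)J(x^*)+K\zeta\,\bar\gamma\,\mathbb E\sum_ag_{\omega,a}(s_k), \tag{20}$$
where $\bar\gamma$ bounds all expanded capacities.

*Choice of parameters.* A delay of bounded degree is either identically zero or positive on $(0,\infty)$. If every positive demand, in every scenario, has a route of identically zero delay, then $J\equiv0$.

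Otherwise, in some scenario and at every load, an arc with nonzero delay carries at least $h_{\min}/|\mathcal A|$, where $h_{\min}$ is the least positive demand. Evaluating the delays at $s_1h_{\min}/(|\mathcal A|\bar\gamma)$ then gives a positive lower bound on $J$ of polynomial encoding length.

We can thus make the last term of (20) at most $\varepsilon J(x^*)/2$, with $\log(1/\zeta)$ polynomial in the input. Take $K\delta\le\varepsilon/2$. Since $k$ and $\delta$ are constants, (19) has polynomial size. □

The coefficients of $\tilde P_g$ and the exponent of the running time depend on $(\mathcal L,\mu,\varepsilon)$. We do not claim an algorithm that is uniform in these three parameters.

### 5.2 The matching lower bound

We use the following form of the PCP theorem [1]. There is $\kappa>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses.

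The idea of turning Braess examples into hardness proofs is Roughgarden's [20]; it was adapted to capacities in [4, 8]. The reduction below accepts any such example.

**5.2 Theorem** *(Hardness) Let $\mathcal L$ be admissible and $1\le\rho<\beta(\mathcal L,\mu)$.*

*(i) It is NP-hard to approximate the optimal value of (1) within the factor $\rho$. This holds with $\omega$ constant, with a single budget constraint on a set of expandable arcs, and with delays from a fixed finite subset of $\mathcal L$. For $\mathcal L=\mathcal P_I$, these delays can have rational coefficients.*

*(ii) On some instance with delays in $\mathcal L$, no convex function $V$ satisfies $J\le V\le\rho J$ on $D$.*

**Proof.** Choose a network $\mathcal N$, a subnetwork $\mathcal N'$ obtained by deleting a set $\mathcal B$ of arcs, and $\varepsilon>0$, such that
$$J(\mathcal N)-\varepsilon>\rho\big(J(\mathcal N')+3\varepsilon\big). \tag{21}$$
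By continuity, we may take the capacities and demands rational, and also the coefficients when $\mathcal L=\mathcal P_I$.

Let $C'\subset C$ be the two flow sets and $h$ the total demand. Let $M>0$ bound the delay of every route of $\mathcal N$ for all $u\in C$ and $s\le\bar s$. There is $\delta>0$ such that, for all $s\in[0,\bar s]$ and $u\in C$, with $F=F(s,u)$:

- **(a)** If $\langle F,u\rangle\le\min_{v\in C}\langle F,v\rangle+\delta$, then $\langle F,u\rangle\ge\lambda_{\mathcal N}(s)-\varepsilon$.
- **(b)** If $u_a\le\delta$ on $\mathcal B$ and $\langle F,u\rangle\le\min_{v\in C'}\langle F,v\rangle$, then $\min_{v\in C'}\langle F,v\rangle\le\lambda_{\mathcal N'}(s)+\varepsilon$.

Indeed, counterexamples with $\delta\to0$ would have a subsequence converging to an equilibrium of $\mathcal N$, respectively $\mathcal N'$, with the wrong cost. This contradicts Lemma 3.1(i).

*Constants.* Put $\delta'=\delta/(2h|\mathcal B|)$ and $W=hM/(\kappa\delta')$. Scale an unbounded member of $\mathcal L$ to obtain $g_0$ with
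$$g_0(1)\le\min\{\delta',\ \varepsilon/(|\mathcal B|W)\}.$$
Choose $z_*>0$ with $g_0(z_*)>M$, and $s_0>0$ with $hM\mu((0,s_0))\le\varepsilon$. All these constants are independent of the formula, and can be taken rational.

*Construction.* Given a formula with $n$ variables and $m$ clauses, build a *switch* as follows. It has an entry, an exit, and one *gate* arc for each literal. Each gate has delay $g_0$ and capacity $\delta s_0/(nz_*)$. All other arcs of the switch have zero delay.

- For each variable, connect the entry, its positive gate, its negative gate and the exit in series.
- For each clause, create an od-pair with demand $W/m$. Join its origin to the tails of its literals' gates, and their heads to its destination.

Insert a separate switch in series with every arc of $\mathcal B$. Only gates may be expanded, with total budget $n|\mathcal B|\bar s(h+W)$.

Every route of a clause pair begins with one of its gates, so it is no faster than the direct route through that gate. An equilibrium in which clause pairs are restricted to direct routes is therefore an equilibrium of the whole network. By uniqueness of costs, we may work with it. The original od-pairs then induce a flow $u\in C$, and no other flow uses the original arcs. Let $F$ be the delays on those arcs.

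*Satisfiable formulas.* Expand the gates of the true literals by $\bar s(h+W)$. Their delays are at most $g_0(1)$, so the clause pairs together cost at most $\varepsilon$.

The original pairs can use the routes of $\mathcal N'$, so their travel times are at most $M$. An unexpanded gate that they use thus has delay at most $M$. For $s\ge s_0$ its flow is then at most $\delta/n$. Each of the $n$ crossings of a switch contains an unexpanded gate, so $u_a\le\delta$ on $\mathcal B$.

The cost of the original pairs lies between $\langle F,u\rangle$ and $\min_{v\in C'}\langle F,v\rangle$. By (b), it is at most $\lambda_{\mathcal N'}(s)+\varepsilon$ for $s\ge s_0$. For $s<s_0$ it is at most $hM$. Hence
$$J(x)\le J(\mathcal N')+3\varepsilon. \tag{22}$$

*Formulas in which every assignment violates at least $\kappa m$ clauses.* Fix any expansion $x$ and load $s$. Call a gate *fast* if its delay is at most $\delta'$.

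Suppose first that, in some switch, no variable has two fast gates. The fast literals then extend to an assignment, so at least $\kappa m$ clauses have no fast gate. Their pairs cost at least $\kappa W\delta'=hM\ge\lambda_{\mathcal N}(s)$.

Otherwise every switch can be crossed in time $2\delta'$. The cost of the original pairs is then at least $\langle F,u\rangle$ and at most $\min_{v\in C}\langle F,v\rangle+2\delta'|\mathcal B|h$. Since $2\delta'|\mathcal B|h=\delta$, (a) shows that it is at least $\lambda_{\mathcal N}(s)-\varepsilon$.

Integrating over $s$ gives
$$J(x)\ge J(\mathcal N)-\varepsilon. \tag{23}$$
Part (i) follows from (21)–(23).

For (ii), use switches with one variable and no clauses. Let $x$ expand every positive gate by $2\bar s(h+W)$, and let $x'$ do the same for the negative gates. Let $D$ be the segment between them. The proof of (22) applies to both $x$ and $x'$. At their midpoint every gate is fast, so (23) applies there. A convex $V$ with $J\le V\le\rho J$ would contradict (21). □

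**5.3 Corollary** *(Threshold and dichotomy) Fix a law $\mu$ on a bounded interval $(0,\bar s]$ and a nonempty finite set $I$ of positive integers. Over $\mathcal P_I$, an expansion within any fixed factor greater than $\beta(\mathcal P_I,\mu)$ of the optimum can be found in polynomial time. Unless P = NP, this is impossible for any smaller factor. Moreover, exactly one of the following holds.*

*(i) The law $\mu$ has a nonincreasing density on $(0,\infty)$. Every instance of (1) is convex and is solved by (4).*

*(ii) Some instance over $\mathcal P_I$ is nonconvex, and approximation within some constant factor greater than $1$ is NP-hard.*

**Proof.** The algorithm is that of Theorem 5.1. To pass from the optimal value in Theorem 5.2(i) to finding an expansion, we show that $J(x)$ can be evaluated to any fixed relative accuracy in polynomial time. By (16), finitely many loads suffice. At each of them, Lemma 3.1 gives
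$$\lambda(s)\le\frac{(1+\delta)\varphi((1+\delta)s)-\varphi(s)}{\delta}\le(1+\delta)^{\max I}\lambda(s),$$
and $\varphi$ is the value of a convex flow problem with polynomial costs.

The dichotomy follows from Theorems 3.2, 4.2(ii) and 5.2. □

**5.4 Remark** *Theorems 4.3 and 5.2(ii) identify $\beta(\mathcal L,\mu)$ as the best factor of convex approximation for finite laws, without any complexity assumption. For the family of all delays, Theorems 3.2, 4.2(iii) and 5.2(ii) give the same conclusion for every $\mu$, with factor $\alpha(\mu)$. The agreement of a convex relaxation with a hardness threshold parallels Raghavendra's theorem for constraint satisfaction [18], although no unique games hypothesis is needed here.*
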